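\documentclass[a4paper]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{On the Linearisation of the Maximum Entropy Density\\
  in the FastICA Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The contrast function of fastICA is derived by replacing a maximum
  entropy density with a linear perturbation of the Gaussian density.
  Issoglio, Smith and Voss proved that the resulting error is of second
  order in a weighted supremum norm. We give a short proof of their
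  theorem from one identity and one inequality. The same argument
  constructs the maximum entropy density, and it does not differentiate
  any integral. An example shows that, under our hypotheses, neither the
  order of the error nor the range of weights can be improved.
\end{abstract}

\section{Introduction}\label{secIntroduction}

Independent Component Analysis (ICA) looks for directions in which data
are far from Gaussian, with the distance often measured by negentropy.
The fastICA method \citep{HO} avoids estimating the density of the
projected data. It records only a vector $c$ of generalised moments,
passes to the density $f_0$ of largest entropy with these moments, and
then replaces $f_0$ by a function $\hat f_0$ which is affine in~$c$.

This linearisation is due to \citet{Hyv}, who derived it by a formal
first-order calculation; a related expansion appears in \citet{Younes}.
An error bound is the main theorem of \citet[Theorem~4.7]{ISV}: for every
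$\delta<1/2$, the function $e^{\delta x^2}(f_0-\hat f_0)$ is uniformly of
order $\norm{c}^2$ as $c\to0$. Their proof is the only one we know of. It
finds the form of $f_0$ by the calculus of variations and expands the
parameters of $f_0$ by the implicit function theorem, assuming the moment
map to be twice differentiable. It then splits the error into five terms,
which are bounded separately with the help of two lemmas.

The parameters of maximum entropy densities have also been studied outside
ICA. Their smooth dependence on the moments belongs to the general theory
of exponential families \citep{Brown}, where it rests on differentiation
under the integral and the inverse function theorem. For bounded moment
functions, \citet{BS} give quantitative existence results using an
orthonormal basis, and \citet{Taylor} proves smoothness and expands the
entropy. After any such result about parameters, a further estimate is
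needed to reach the weighted norm.

In this article we show that a single estimate suffices. We apply the mean
value theorem to $e^t-1-t$. Integrated over $x$, the resulting inequality
shows that the moment equations define a contraction, which gives both the
existence of $f_0$ and the expansion of its parameters. Read at a single
point $x$, the same inequality gives the theorem. Beyond elementary
calculus, we use only the contraction principle: a map from a closed
Euclidean ball into itself with Lipschitz constant less than one has a
fixed point.

The ingredients are classical, and our contribution is their arrangement.
Using orthonormality to solve the linearised moment equations is the idea
of \citet{Hyv}, and the remainder $e^t-1-t$ also appears in \citet{ISV}.
Contraction is the usual way to prove the inverse function theorem, and
\citet{CO} use it to obtain existence together with a linearisation error
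for penalised likelihood estimators. Proposition~\ref{propMaxEntropy} is
the textbook argument of \citet[Theorem~12.1.1]{CT}, included for
completeness.

Sections~\ref{secEntropy} and~\ref{secFastIca} fix the definitions and
notation. The proof is given in Section~\ref{secProofs}, followed by a
consequence for negentropy. Section~\ref{secExample} shows that the result
is sharp, and Section~\ref{secConclusion} concludes.

\section{Entropy and Negentropy}\label{secEntropy}

Let $\varphi(x)=(2\pi)^{-1/2}e^{-x^2/2}$. For a density $g$ with mean zero
and variance one, entropy and negentropy are
\[
  H[g]:=-\int g\log g\di x,\qquad J[g]:=H[\varphi]-H[g],
\]
where $0\log0=0$ and $H[g]=-\infty$ is allowed. All integrals are over
$\R$, and $\norm{\cdot}$ is the Euclidean norm.

\section{The fastICA Approximations}\label{secFastIca}

The method depends on a choice of functions $K_1,\ldots,K_I$, for an
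arbitrary $I\in\mathbb{N}$.

\begin{assumption}\label{assumptionK}
  Each $K_i\colon\R\to\R$ is measurable, $K_i(x)/(1+x^2)$ is bounded, and
  \[
    \int K_iK_j\,\varphi\di x=\mathbf{1}_{\{i=j\}},\qquad
    \int K_i(x)\,x^k\varphi(x)\di x=0
  \]
  for all $i,j\in\{1,\ldots,I\}$ and $k\in\{0,1,2\}$.
\end{assumption}

This is Assumption~3.1 of \citet{ISV}, written in terms of the $K_i$. Their
theorem also lists their Assumption~4.1, which we do not need.

For $c\in\R^I$, let $\F_c$ be the set of densities $g$ with mean zero,
variance one and $\int gK_i\di x=c_i$ for all~$i$. If the whitened and
projected data have density $f\in\F_c$, the population version of the
fastICA contrast is reached in three steps:
\begin{enumerate}
\item Pass from $f$ to the density $f_0$ of largest entropy in $\F_c$,
  written in the form
  \begin{equation}\label{eqf0}
    f_0(x)=A\exp\Bigl(\kappa x+\zeta x^2+\sum_{i=1}^I a_iK_i(x)\Bigr).
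  \end{equation}
\item Linearise $f_0$ to
  $\hat f_0:=\varphi\,\bigl(1+\sum_{i=1}^I c_iK_i\bigr)$.
\item Use $\frac12\norm{c}^2$ in place of the negentropy.
\end{enumerate}
The density $f_0$ is that of \citet[Proposition~4.2]{ISV}, whose proof
imposes the same constraints on the mean and variance. We will prove that,
for small $c$, it exists and has the form~\eqref{eqf0}.

It pays to treat all the constraints alike, including the one on total
mass. Define the following vectors in $\R^{I+3}$:
\[
  T(x):=\Bigl(1,\;x,\;\frac{x^2-1}{\sqrt2},\;K_1(x),\ldots,K_I(x)\Bigr)^\top,
  \qquad b:=(0,0,0,c_1,\ldots,c_I)^\top,
\]
and put $S(x):=\norm{T(x)}$. Assumption~\ref{assumptionK} says that, for
some constant $B$,
\begin{equation}\label{eqT}
  \int TT^\top\varphi\di x=\mathrm{Id},\qquad 1\le S(x)\le B(1+x^2).
\end{equation}
We have $\hat f_0=\varphi\,(1+b^\top T)$, and so
$\int\hat f_0\,T\di x=(1,0,0,c_1,\ldots,c_I)^\top$. Hence a function
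$g\ge0$ belongs to $\F_c$ exactly when $gT$ is integrable and
\begin{equation}\label{eqConstraints}
  \int(g-\hat f_0)\,T\di x=0.
\end{equation}
Finally, the functions of the form~\eqref{eqf0} with $A>0$ are precisely
\[
  p_\theta:=\varphi\,e^{\theta^\top T},\qquad\theta\in\R^{I+3}.
\]

\section{Accuracy of the Approximations}\label{secProofs}

We take the three steps in order, with Assumption~\ref{assumptionK} in
force throughout. The main result is Theorem~\ref{theoremMain}, in Step~2.

\subsection{Step 1.}

To find the maximiser, it is enough to find one $p_\theta$ which satisfies
the constraints.

\begin{proposition}\label{propMaxEntropy}
  If $p_\theta\in\F_c$, then $H[g]\le H[p_\theta]$ for all $g\in\F_c$,
  with equality only if $g=p_\theta$ almost everywhere.
\end{proposition}

\begin{proof}
  Since $\log p_\theta$ is a linear combination of the components of $T$,
  the integrals $\int g\log p_\theta\di x$ and
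  $\int p_\theta\log p_\theta\di x$ are finite and equal. Therefore
  \[
    H[p_\theta]-H[g]=\int\Bigl(g\log\frac{g}{p_\theta}-g+p_\theta\Bigr)\di x.
  \]
  The claim follows because $t\log t-t+1\ge0$ for $t\ge0$, with equality
  only at $t=1$.
\end{proof}

The components of $T$ are linearly independent in $L^2(\varphi)$, so at most
one $\theta$ has $p_\theta\in\F_c$. When there is one, $f_0=p_\theta$ is
thus defined without ambiguity at every point.

\subsection{Step 2.}

Let $r(t):=e^t-1-t$ and $R_\theta:=\varphi\,r(\theta^\top T)$. Directly from
the definitions,
\begin{equation}\label{eqIdentity}
  p_\theta-\hat f_0=\varphi\,(\theta-b)^\top T+R_\theta .
\end{equation}
We use this identity first to solve the constraints and then to bound the
error.

\begin{theorem}\label{theoremMain}
  Suppose Assumption~\ref{assumptionK} holds. For all sufficiently small
  $c$, entropy has a maximiser $f_0$ in $\F_c$ of the form~\eqref{eqf0},
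  and every maximiser equals $f_0$ almost everywhere. For every
  $\delta<1/2$,
  \[
    \sup_{x\in\R}\,\bigl\lvert e^{\delta x^2}\bigl(f_0(x)-\hat f_0(x)\bigr)
    \bigr\rvert=\mathcal{O}(\norm{c}^2)\quad\text{as }c\to0.
  \]
\end{theorem}

\begin{proof}
  We may assume $\delta>0$. Fix $s>0$ with $sB<\frac12-\delta$, and set
  \[
    W:=\varphi\,S^3e^{sS},\qquad M:=\int W\di x .
  \]
  By~\eqref{eqT}, $e^{\delta x^2}W(x)$ is bounded, and in particular
  $M<\infty$. Let $c$ be so small that
  $\rho:=2\norm{c}\le\min\{s,1/(2M)\}$.

  If $\norm{\theta},\norm{\theta'}\le\rho$, then $\theta^\top T$ and
  $\theta'^\top T$ lie in $[-\rho S,\rho S]$ and differ by at most
  $\norm{\theta-\theta'}S$. On this interval
  $\abs{r'(t)}=\abs{e^t-1}\le\rho Se^{sS}$, so the mean value theorem gives
  \begin{equation}\label{eqInequality}
    S\,\abs{R_\theta-R_{\theta'}}\le\rho\,\norm{\theta-\theta'}\,W
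    \quad\text{at every }x\in\R.
  \end{equation}
  As $R_0=0$, this includes $S\abs{R_\theta}\le\rho^2W$, so $R_\theta T$ is
  integrable.

  Multiply~\eqref{eqIdentity} by $T$ and integrate. By~\eqref{eqT}
  and~\eqref{eqConstraints}, for $\norm{\theta}\le\rho$ we have
  $p_\theta\in\F_c$ if and only if
  \[
    \theta=\Phi(\theta):=b-\int R_\theta\,T\di x .
  \]
  By~\eqref{eqInequality}, $\Phi$ is Lipschitz with constant
  $\rho M\le\frac12$ on the ball $\norm{\theta}\le\rho$. Since
  $\Phi(0)=b$ has norm $\rho/2$, it maps this ball into itself, and so has
  a fixed point $\theta$ there. By Proposition~\ref{propMaxEntropy},
  $f_0=p_\theta$ is the unique maximiser. Moreover,
  \begin{equation}\label{eqTheta}
    \norm{\theta-b}=\norm{\Phi(\theta)-\Phi(0)}\le M\rho^2 .
  \end{equation}
  Returning to~\eqref{eqIdentity} and using $S\ge1$, we obtain
  \[
    \abs{f_0-\hat f_0}\le M\rho^2\varphi S+\rho^2W/S
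    \le4(M+1)\norm{c}^2\,W .
  \]
  Neither $M$ nor $W$ depends on $c$, and $e^{\delta x^2}W(x)$ is bounded.
\end{proof}

\begin{remark}
  The constants in~\eqref{eqf0} are
  $A=(2\pi)^{-1/2}e^{\theta_1-\theta_3/\sqrt2}$, $\kappa=\theta_2$,
  $\zeta=\theta_3/\sqrt2-\frac12$ and $a_i=\theta_{i+3}$.
  Thus~\eqref{eqTheta} also recovers the expansion of these constants in
  \citet[Proposition~4.4]{ISV}.
\end{remark}

\subsection{Step 3.}

The last step is not needed for Theorem~\ref{theoremMain}, but it follows
quickly from the fixed point equation. \citet[Lemma~4.8]{ISV} expand the
entropy of $\hat f_0$, which requires $\hat f_0\ge0$. By working with $f_0$
itself we avoid this condition.

\begin{proposition}\label{propNegentropy}
  With $M$ and $c$ as in the proof of Theorem~\ref{theoremMain},
  \[
    \bigl\lvert J[f_0]-\tfrac12\norm{c}^2\bigr\rvert\le4M\norm{c}^3 .
  \]
\end{proposition}

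\begin{proof}
  Since $f_0\in\F_c$, we have
  $J[f_0]=\int f_0\log(f_0/\varphi)\di x=\theta_1+\theta^\top b$. The first
  coordinate of $\theta=\Phi(\theta)$ reads $\theta_1=-\int R_\theta\di x$,
  and $\norm{\theta}^2=\int(\theta^\top T)^2\varphi\di x$ by~\eqref{eqT}.
  Hence
  \[
    J[f_0]=\tfrac12\norm{c}^2-\tfrac12\norm{\theta-b}^2
    -\int\Bigl(r(\theta^\top T)-\tfrac12(\theta^\top T)^2\Bigr)\varphi\di x .
  \]
  By~\eqref{eqTheta} and $\rho M\le\frac12$, we have
  $\frac12\norm{\theta-b}^2\le M\rho^3/4$. Since
  $\abs{r(t)-t^2/2}\le\abs{t}^3e^{\abs{t}}/6$, the integral is at most
  $M\rho^3/6$ in absolute value. Now substitute $\rho=2\norm{c}$.
\end{proof}

\section{Example}\label{secExample}

Take $I=1$ and start from $e^{-x^2/2}$, which up to sign is one of the two
standard nonlinearities in fastICA. Orthogonalising against $1,x,x^2$ and
normalising gives
\[
  K(x)=\frac1\sigma\Bigl(e^{-x^2/2}+\frac{x^2-5}{4\sqrt2}\Bigr),\qquad
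  \sigma=\Bigl(\frac1{\sqrt3}-\frac9{16}\Bigr)^{1/2}.
\]
This function satisfies Assumption~\ref{assumptionK}, and it shows that
Theorem~\ref{theoremMain} is sharp in two respects.

First, the value $\delta=1/2$ cannot be allowed. For small $c<0$,
positivity of $f_0$ gives
\[
  e^{x^2/2}\bigl(f_0(x)-\hat f_0(x)\bigr)\ge-\frac{1+cK(x)}{\sqrt{2\pi}}
  \longrightarrow\infty\quad\text{as }\abs{x}\to\infty .
\]

Secondly, the order $c^2$ is attained. As $c\to0$, \eqref{eqTheta} gives
$\theta^\top T/c\to K$, and hence $R_\theta/c^2\to\frac12\varphi K^2$,
at every point. We also have $S\abs{R_\theta}/c^2\le4W$.
By~\eqref{eqIdentity}, the equation $\theta=\Phi(\theta)$ and dominated
convergence,
\[
  \frac{f_0-\hat f_0}{c^2}\longrightarrow
  \frac{\varphi}{2}\,\bigl(K^2-v^\top T\bigr)\quad\text{pointwise, where }
  v:=\int K^2\,T\varphi\di x .
\]
The limit is not identically zero, because $K^2$ grows like $x^4$ whereas
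$T$ grows quadratically.

\section{Conclusions}\label{secConclusion}

The functions $f_0$ and $\hat f_0$ have the same moments. In orthonormal
coordinates this makes the error in the parameters an integral of the
remainder $R_\theta$, so that a bound on $R_\theta$ controls both terms
of~\eqref{eqIdentity}. The inequality~\eqref{eqInequality} provides this
bound and also shows that the moment equations can be solved. The result is
local in $c$, and it concerns the surrogate $f_0$ only. As \citet{ISV}
emphasise, the true density $f$ may be far from $f_0$ however small $c$ is.

\begin{thebibliography}{9}

\bibitem[Barron and Sheu(1991)]{BS}
A.~R. Barron and C.-H. Sheu.
Approximation of density functions by sequences of exponential families.
\emph{Annals of Statistics}, 19(3):1347--1369, 1991.

\bibitem[Brown(1986)]{Brown}
L.~D. Brown.
\emph{Fundamentals of Statistical Exponential Families with Applications in
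Statistical Decision Theory}.
Institute of Mathematical Statistics, 1986.

\bibitem[Cover and Thomas(2006)]{CT}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Cox and O'Sullivan(1990)]{CO}
D.~D. Cox and F.~O'Sullivan.
Asymptotic analysis of penalized likelihood and related estimators.
\emph{Annals of Statistics}, 18(4):1676--1695, 1990.

\bibitem[Hyv\"arinen(1998)]{Hyv}
A.~Hyv\"arinen.
New approximations of differential entropy for independent component
analysis and projection pursuit.
In \emph{Advances in Neural Information Processing Systems 10}, pages
273--279, 1998.

\bibitem[Hyv\"arinen and Oja(2000)]{HO}
A.~Hyv\"arinen and E.~Oja.
Independent component analysis: algorithms and applications.
\emph{Neural Networks}, 13(4--5):411--430, 2000.

\bibitem[Issoglio et~al.(2021)]{ISV}
E.~Issoglio, P.~Smith, and J.~Voss.
On the estimation of entropy in the FastICA algorithm.
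\emph{Journal of Multivariate Analysis}, 181:104689, 2021.
Statement numbers refer to arXiv:1805.10206.

\bibitem[Taylor(2015)]{Taylor}
J.~M. Taylor.
Maximum entropy methods as the bridge between microscopic and macroscopic
theory. arXiv:1502.06402, 2015.

\bibitem[Younes(2024)]{Younes}
L.~Younes.
\emph{Introduction to Machine Learning}. arXiv:2409.02668, 2024.

\end{thebibliography}

\end{document}
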